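\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\title[A short stability proof for monotone pH systems]{A short proof of the
Gernandt--Schaller stability theorem for monotone port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short proof of the stability theorem of Gernandt and Schaller
for monotone port-Hamiltonian (pH) systems in Hilbert spaces. In these systems,
one component of the state is damped by an accretive map, and the other is
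attached to it by a closed, surjective and possibly unbounded linear operator.
We assume that the damping is strongly accretive and Lipschitz at the steady
state, and we need both properties only in a neighborhood. One explicit scalar
function of the state is then shown to decrease at a fixed speed. Hence every
strong solution converges exponentially, at a rate that does not depend on the
initial value and with a prefactor that does. All stability assertions of the
theorem follow from this estimate, without linearization or linear stability
theory. Under the corresponding local assumptions on the cost, we also obtain
exponential convergence of the primal-dual gradient method for convex optimal
control of linear ordinary differential equations. The same holds for its
interconnection with a continuous, accretive and coercive plant, provided that
the cost is minimal at the origin.
\end{abstract}
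\maketitle

\section{Introduction}

\noindent Port-Hamiltonian (pH) models come with an energy balance, which is the
natural starting point for their stability analysis. This also applies to
optimization algorithms in continuous time, since the \emph{primal-dual gradient
method} has a pH structure~\cite{SPS15}. Gernandt and Schaller~\cite{GS} carried
this observation over to optimal control, where the optimization variables are
functions and the constraint is a differential operator; see also~\cite{vdS26}.
The resulting \emph{optimizer dynamics} are governed by a block operator
\[
M(x_1,x_2)=\begin{bmatrix}\calM_1(x_1)-\calM_2^*x_2\\ \calM_2x_1\end{bmatrix}
\]
with nonlinear accretive $\calM_1$ and unbounded linear $\calM_2$. Only $x_1$
enters the dissipation, so the energy balance alone gives no decay rate.

The central result of~\cite{GS} is Proposition~2.5 there, on which the
convergence results for the optimizer and for the closed loop rest. It assumes
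that $M$ is m-accretive and invertible, and that $\calM_1$ is bounded,
m-accretive, differentiable, and strongly accretive at the steady state. It
asserts local exponential stability, global asymptotic stability and, for linear
$\calM_1$, global exponential stability. The proof linearizes the system and
invokes a stability criterion for linear block operators, followed by a
principle of linearized stability for nonlinear semigroups. Global convergence
is obtained separately, by contradiction, from an operator Lyapunov equation.
One intermediate estimate in that proof does not hold as stated; see the end of
Section~\ref{sec:phs}.

Several neighboring results are known. For linear $\calM_1$, exponential
stability is proved by Egger, Kurz and L\"oscher~\cite{EKL24} in the time
domain, and by Waurick~\cite{Wau26} through resolvent estimates and the
Gearhart--Pr\"uss theorem. In finite dimensions, Qu and Li~\cite{QL19} treat
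strongly convex costs with globally Lipschitz gradient, and a semi-global result
for augmented dynamics is given in~\cite{TQL20}. Niederl\"ander~\cite{Nie23}
considers bounded constraint operators in Hilbert spaces and obtains exponential
rates under second-order conditions on the cost. Recently, Iftime and van der
Schaft~\cite{IS26} proved convergence of the optimizer dynamics by compactness
and LaSalle's principle. They allow merely strictly convex running costs with
globally Lipschitz gradient, a setting that we do not cover and in which a
uniform exponential estimate can fail. We are not aware of another proof of
\cite[Proposition~2.5]{GS} in its full generality.

Our argument draws on three known ideas. Correcting the energy by a cross term
is the classical multiplier method for damped waves~\cite{HZ88,EK18}, and such a
term also appears in the Lyapunov function of~\cite{QL19}. Absorbing nonlinear
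damping by an additional function of the norm is familiar from saturated
feedback~\cite{LCS96,MCP20}. Finally, testing an accretive map against a small
sphere is a standard device of monotone operator theory~\cite{Bre73}.

The contributions of this note are as follows. First, we combine these ideas
into a proof of \cite[Proposition~2.5]{GS} that consists of an elementary
inequality for accretive maps and the differentiation of one scalar function.
Apart from the existence of solutions, it relies only on the closed graph
theorem. It needs no small parameter, no compactness, and no division into a
local and a global part. Second, the proof gives more than the original
statement. If $\calM_2$ is onto and $\calM_1$ satisfies the two
bounds~\eqref{eq:local} on a ball of radius $\rho$ around $\overline{x}_1$,
where $\overline{x}$ is the steady state, then every strong solution obeys
\[
\|x(t)-\overline{x}\|\leq r_0\,e^{1+r_0/\rho-ct},\qquad
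r_0=\|x(0)-\overline{x}\|,
\]
with an explicit $c>0$ that is independent of $x(0)$. Thus exponential
convergence is global also for nonlinear $\calM_1$. Third, we derive the two
applications in~\cite{GS} from the same computation, under local assumptions on
the cost and, for the closed loop, the assumptions of
Proposition~\ref{prop:loop}. No result of~\cite{GS} is used.

The complete proof of the stability theorem is contained in
Section~\ref{sec:phs}. Sections~\ref{sec:opt} and~\ref{sec:cbi} deal with the
optimizer dynamics and with their coupling to a plant, respectively.

\medskip

\noindent\textbf{Notation and preliminaries.}
All Hilbert spaces are real, and we set $1/\infty=0$. An operator
$M:X\supseteq D(M)\to X$ is \emph{accretive} if
$\langle M(v)-M(w),v-w\rangle\geq0$ for all $v,w\in D(M)$. It is
\emph{m-accretive} if, in addition, $I+M$ is onto. For $b\in X$, a \emph{strong
solution} of $\dot x=-M(x)+b$ is a locally absolutely continuous function
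$x:[0,\infty)\to X$ such that $x(t)\in D(M)$ and the equation holds for almost
every $t$. We recall two textbook facts. The second is needed only for the
applications.
\begin{itemize}
\item[(P1)] If $M$ is m-accretive, then each $x^0\in D(M)$ is the initial value
of exactly one strong solution, and the distance between two strong solutions is
non-increasing~\cite[Theorem~3.1]{Bre73}. Uniform limits of strong solutions
define the \emph{mild solutions} for $x^0\in\overline{D(M)}$.
\item[(P2)] Skew-adjoint operators, continuous accretive maps $X\to X$, and
gradients of Fr\'echet differentiable convex functions $X\to\R$ are m-accretive.
So is the sum of two m-accretive operators, if one of them is defined on all of
$X$~\cite[Chapter~II]{Bre73}.
\end{itemize}

\section{Stability of monotone port-Hamiltonian systems}
\label{sec:phs}

\noindent This section establishes one decay estimate and deduces the theorem of
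Gernandt and Schaller from it. Let $X=X_1\oplus X_2$ and $U$ be Hilbert spaces
and let $\calB:U\to X$ be linear and bounded. We study the \emph{monotone pH
system}
\begin{equation}\label{eq:phs}
\ddt x(t)=-M(x(t))+\calB u(t),\qquad y(t)=\calB^*x(t),\qquad x(0)=x^0,
\end{equation}
where
\begin{equation}\label{eq:block}
M(x_1,x_2)=\begin{bmatrix}\calM_1(x_1)-\calM_2^*x_2\\ \calM_2x_1\end{bmatrix},
\qquad D(M)=D(\calM_2)\oplus D(\calM_2^*).
\end{equation}
Throughout, $\calM_1:X_1\to X_1$ is accretive, and
$\calM_2:X_1\supseteq D(\calM_2)\to X_2$ is linear, closed and densely defined.
The system is called \emph{maximally monotone} if $M$ is m-accretive. A
\emph{steady state} for the constant input $\overline{u}\in U$ is a solution
$\overline{x}\in D(M)$ of $M(\overline{x})=\calB\overline{u}$.

\medskip

\noindent\textbf{Bounds in terms of the dissipation.}
Accretivity turns information near the origin into bounds on the whole space.

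\begin{lem}\label{lem:diss}
Let $g:X_1\to X_1$ be accretive, and let $\mu,L>0$ and $\rho\in(0,\infty]$ be
such that
\begin{equation}\label{eq:local}
\langle g(v),v\rangle\geq\mu\|v\|^2\quad\text{and}\quad\|g(v)\|\leq L\|v\|
\qquad\text{whenever }\|v\|\leq\rho.
\end{equation}
Then, for every $v\in X_1$, the number $q=\langle g(v),v\rangle$ is nonnegative
and
\[
\|v\|\leq s(q),\qquad\|g(v)\|\leq(\mu+2L)\,s(q),\qquad\text{where }\
s(q):=\sqrt{\frac{q}{\mu}}+\frac{q}{\mu\rho}.
\]
\end{lem}

\begin{proof}
For $\|v\|\leq\rho$ this is immediate from~\eqref{eq:local}. Let $\|v\|>\rho$.
For all $w$ with $\|w\|=\rho$ we have
\[
\langle g(v)-g(w),v-w\rangle\geq0.
\]
If $w=\rho v/\|v\|$, then $v-w$ is a positive multiple of $v$, so that
$q\geq\langle g(w),v\rangle\geq\mu\rho\|v\|$. This is the first bound. For
arbitrary $w$ of norm $\rho$, the same inequality gives
\[
\langle g(v),w\rangle\leq q+\langle g(w),w-v\rangle\leq q+2L\rho\|v\|.
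\]
Taking the supremum over $w$ yields
$\|g(v)\|\leq q/\rho+2L\|v\|\leq(\mu+2L)s(q)$.
\end{proof}

\noindent\textbf{Exponential decay.}
Suppose that $\calM_2$ is onto, and let $P$ be the orthogonal projection onto
$(\ker\calM_2)^\perp$. The restriction of $\calM_2$ to
$D(\calM_2)\cap(\ker\calM_2)^\perp$ is a closed bijection onto $X_2$. By the
closed graph theorem, its inverse $R:X_2\to X_1$ is bounded. It satisfies
\begin{equation}\label{eq:R}
\calM_2R=I,\qquad R\calM_2v=Pv\quad\text{for }v\in D(\calM_2).
\end{equation}

\begin{prop}\label{prop:decay}
Let $\calM_2$ be onto and let $\overline{x}$ be a steady state for the constant
input $\overline{u}$. Assume that
$g(v):=\calM_1(\overline{x}_1+v)-\calM_1(\overline{x}_1)$
satisfies~\eqref{eq:local}, and set
\[
\kappa=\|R\|,\qquad K=2+\kappa(\mu+2L),\qquad
c=\Big(\frac{K^2}{\mu}+2\kappa\Big)^{-1}.
\]
Then every strong solution of~\eqref{eq:phs} with $u\equiv\overline{u}$
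satisfies
\begin{equation}\label{eq:decay}
\|x(t)-\overline{x}\|\leq r_0\,e^{1+r_0/\rho-ct}\quad\text{for all }t\geq0,
\qquad r_0=\|x^0-\overline{x}\|.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1.} The difference $h=x-\overline{x}$ solves
\[
\dot h_1=-g(h_1)+\calM_2^*h_2,\qquad\dot h_2=-\calM_2h_1
\]
almost everywhere. Put
\[
r=\|h\|,\qquad q=\langle g(h_1),h_1\rangle,\qquad F=\langle h_1,Rh_2\rangle.
\]
The functions $r$ and $F$ are locally absolutely continuous. The coupling terms
cancel in $r\dot r=\langle h,\dot h\rangle$, which leaves $-q$. Moreover,
by~\eqref{eq:R},
\[
\dot F=\|h_2\|^2-\|Ph_1\|^2-\langle g(h_1),Rh_2\rangle
\geq r^2-r\big(2\|h_1\|+\kappa\|g(h_1)\|\big).
\]
With Lemma~\ref{lem:diss} and $2\|h_1\|\|h_2\|\leq r^2$, we arrive at
\begin{equation}\label{eq:scalar}
r\dot r=-q\leq0,\qquad 2|F|\leq\kappa r^2,\qquad\dot F\geq r^2-Kr\,s(q).
\end{equation}

\noindent\emph{Step 2.} From here on we use only~\eqref{eq:scalar} and $K\geq2$.
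Fix $t$ with $r(t)>0$, as there is nothing to prove otherwise. On $[0,t]$ we
have $r\geq r(t)$, so $\theta=2F/r^2$ is absolutely continuous there, and
$|\theta|\leq\kappa$. Since $2Kr\sqrt{q/\mu}\leq r^2+K^2q/\mu$,
\[
\dot\theta=\frac{2\dot F+2\theta q}{r^2}
\geq1-\Big(\frac{K^2}{\mu}+2\kappa\Big)\frac{q}{r^2}
-\frac{2K}{\mu\rho}\,\frac{q}{r}.
\]
Multiply by $c$, and use $2Kc/\mu\leq2/K\leq1$ and $q/r=-\dot r$. This gives
\[
\frac{\mathrm{d}}{\mathrm{d}t}\Big(\log r+\frac{r}{\rho}-c\,\theta\Big)\leq-c.
\]
As $|c\theta|\leq c\kappa\leq\frac12$, integration over $[0,t]$ yields
$\log r(t)\leq\log r_0+r_0/\rho+1-ct$.
\end{proof}

\noindent We can now prove \cite[Proposition~2.5]{GS}. There, $\calM_1$ is in
addition bounded, m-accretive and differentiable everywhere. Assertion~(b) is
claimed there only for $\|x_2^0-\overline{x}_2\|<\delta$ with some $\delta>0$,
and assertion~(d) states that this restriction can be dropped for linear
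$\calM_1$.

\begin{cor}[Theorem of Gernandt and Schaller]\label{cor:main}
Let the operator $M:D(M)\to X$ in~\eqref{eq:block} be m-accretive and bijective.
\begin{itemize}
\item[\rm(a)] For each $\overline{u}\in U$, the only steady state
of~\eqref{eq:phs} is $\overline{x}=M^{-1}(\calB\overline{u})$.
\end{itemize}
Now fix $u\equiv\overline{u}$. Suppose that $\calM_1$ is Fr\'echet
differentiable at $\overline{x}_1$ and strongly accretive at $\overline{x}_1$,
that is, for some $\mu>0$,
\[
\langle\calM_1(x_1)-\calM_1(\overline{x}_1),x_1-\overline{x}_1\rangle
\geq\mu\|x_1-\overline{x}_1\|^2\qquad\text{for all }x_1\in X_1.
\]
\begin{itemize}
\item[\rm(b)] There is $c>0$ such that, for every $x^0\in D(M)$, the strong
solution satisfies $\|x(t)-\overline{x}\|\leq\beta e^{-ct}$ for all $t\geq0$,
where $\beta>0$ depends on $x^0$ only through $\|x^0\|$.
\item[\rm(c)] The steady state $\overline{x}$ is globally asymptotically stable.
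\item[\rm(d)] If $\calM_1$ is linear, then there is $c>0$ with
$\|x(t)-\overline{x}\|\leq e^{1-ct}\|x^0-\overline{x}\|$ for all $x^0\in D(M)$
and $t\geq0$.
\end{itemize}
\end{cor}

\begin{proof}
Assertion (a) follows from the bijectivity of $M$, and strong solutions exist
by~(P1). Since $M$ is onto, so is its second row $\calM_2$. By
differentiability, \eqref{eq:local} holds with
$L=\|\mathrm{D}\calM_1(\overline{x}_1)\|+1$ and some $\rho>0$. Hence
\eqref{eq:decay} applies. It gives (c), and also (b) with
$\beta=\sigma e^{1+\sigma/\rho}$, where $\sigma=1+\|x^0\|+\|\overline{x}\|$. A
linear $\calM_1$ coincides with its derivative, so we may then take
$\rho=\infty$. This proves~(d).
\end{proof}

\noindent We close the section with two scalar examples, which are not needed
for the proofs. In both, $X_1=X_2=\R$, $\calM_2=1$ and $\overline{u}=0$, and all
assumptions of \cite[Proposition~2.5]{GS} hold.

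The first example shows why the original argument has to be changed. The
estimate $\|h_1(t)\|\leq\|h(0)\|e^{-\mu t}$ is deduced in \cite[(2.9)]{GS} from
the energy balance and Gronwall's lemma. However, for $\calM_1(v)=2v$ and
$\mu=2$, the function $h(t)=(te^{-t},(1+t)e^{-t})$ is a solution that violates
this estimate for all $t\geq1$.

The second example shows that the prefactor in~\eqref{eq:decay} has to grow
almost exponentially. Take $\calM_1=\sinh$ and $x^0=(0,r_0)$ with $r_0>0$. Then
$|x_2|\leq r_0$, and $\dot x_1=x_2-\sinh x_1$ forces
$|\dot x_2|=|x_1|\leq\operatorname{arsinh}r_0$. Thus $x_2(t)\geq r_0/2$ up to
the time $r_0/(2\operatorname{arsinh}r_0)$. Consequently, whatever rate $c>0$ is
chosen, the factor $e^{r_0/\rho}$ cannot be replaced by a constant multiple of
$\exp(r_0^\gamma)$ with $0\leq\gamma<1$.

\section{Convergence of the optimizer dynamics}
\label{sec:opt}

\noindent We now apply Proposition~\ref{prop:decay} to the primal-dual gradient
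method. Let $t_f>0$ and
\[
X_1=L^2([0,t_f],\R^n)\times L^2([0,t_f],\R^m),\qquad
X_2=L^2([0,t_f],\R^n)\times\R^n.
\]
For $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, define
$\calC:X_1\supseteq D(\calC)\to X_2$ by
\[
\calC(x,u)=\big(\tfrac{\mathrm{d}}{\mathrm{d}\tau}x-Ax-Bu,\;x(0)\big),\qquad
D(\calC)=H^1([0,t_f],\R^n)\times L^2([0,t_f],\R^m).
\]
Given $(f,x^0)\in X_2$, consider the optimal control problem
\begin{equation}\label{eq:ocp}
\min_{z=(x,u)\in D(\calC)}J(z):=\Phi(x)+\frac{\alpha}{2}\|u\|^2
\qquad\text{s.t.}\qquad\calC z=(f,x^0),
\end{equation}
where $\alpha>0$ and $\Phi:L^2([0,t_f],\R^n)\to[0,\infty)$ is convex and
Fr\'echet differentiable. In~\cite{GS}, $\Phi$ is the integral of a running
cost. With the multiplier $\Lambda=(\lambda,\lambda_0)\in X_2$, the optimizer
dynamics read
\begin{equation}\label{eq:opt}
\dot z=-\nabla J(z)+\calC^*\Lambda,\qquad\dot\Lambda=-\calC z+(f,x^0).
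\end{equation}
This is~\eqref{eq:phs} with $\calM_1=\nabla J$, $\calM_2=\calC$, the embedding
$\calB:X_2\to X$, and the constant input $(f,x^0)$.

\begin{lem}\label{lem:ocp}
The operator $\calC$ is closed, densely defined and onto, and the
system~\eqref{eq:opt} is maximally monotone. Problem~\eqref{eq:ocp} has a unique
solution $\hat z=(\hat x,\hat u)$, and there is a unique
$\hat\Lambda\in D(\calC^*)$ with $\calC^*\hat\Lambda=\nabla J(\hat z)$.
\end{lem}

\begin{proof}
The argument is standard and is included in Appendix~\ref{app:ocp}.
\end{proof}

\begin{cor}\label{cor:opt}
Assume that there are $\mu_0,L_0>0$ such that
\begin{equation}\label{eq:cost}
\begin{split}
\langle\nabla\Phi(x)-\nabla\Phi(\hat x),x-\hat x\rangle
&\geq\mu_0\|x-\hat x\|^2,\\
\|\nabla\Phi(x)-\nabla\Phi(\hat x)\|&\leq L_0\|x-\hat x\|
\end{split}
\end{equation}
for all $x$ in an $L^2$-neighborhood of $\hat x$. Then every strong or mild
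solution of~\eqref{eq:opt} converges exponentially to $(\hat z,\hat\Lambda)$.
More precisely, it obeys~\eqref{eq:decay} with constants $c,\rho>0$ that do not
depend on the initial value.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:ocp}, $(\hat z,\hat\Lambda)$ is a steady state. The map
$g(v)=\nabla J(\hat z+v)-\nabla J(\hat z)$ satisfies~\eqref{eq:local} with
$\mu=\min\{\mu_0,\alpha\}$, $L=\max\{L_0,\alpha\}$ and some $\rho>0$. Apply
Proposition~\ref{prop:decay}. The estimate passes to uniform limits, and hence
to mild solutions.
\end{proof}

\noindent The second bound in~\eqref{eq:cost} holds if $J$ is twice
differentiable. The first is the growth condition of \cite[Corollary~3.5]{GS},
with a misprinted sign corrected. Thus Corollary~\ref{cor:opt} contains that
result, and it removes the condition that the initial multiplier be close to
$\hat\Lambda$ for the convergence to be exponential.

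\section{Control-by-interconnection}
\label{sec:cbi}

\noindent Finally, we couple the optimizer to a plant
$\dot x_p=-M_p(x_p)+B_pu_p$, $y_p=B_p^\top x_p$, on $\R^n$. The power-preserving
feedback of \cite[Section~4]{GS} leads to a closed loop of the form
\begin{equation}\label{eq:loop}
\dot x_p=-M_p(x_p)-E^*\Lambda,\qquad
\dot z=-\nabla J(z)+\calC^*\Lambda,\qquad
\dot\Lambda=Ex_p-\calC z,
\end{equation}
where $Ex_p$ is a fixed multiple of $(0,BB_p^\top x_p)$. We allow any linear map
$E:\R^n\to X_2$.

\begin{prop}\label{prop:loop}
Let $M_p:\R^n\to\R^n$ be continuous and accretive. Then \eqref{eq:loop} is
maximally monotone. Assume further that $\nabla\Phi(0)=0$, that~\eqref{eq:cost}
holds near $\hat x=0$, and that $\langle M_p(v),v\rangle\geq c_p\|v\|^2$ for
some $c_p>0$ and all $v\in\R^n$. Then every strong or mild solution
of~\eqref{eq:loop} converges exponentially to the origin. It
obeys~\eqref{eq:decay} with $\overline{x}=0$ and constants $c,\rho>0$ that do
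not depend on the initial value.
\end{prop}

\begin{proof}
The closed loop has the form~\eqref{eq:block} with $\calM_1=(M_p,\nabla J)$ and
the closed, densely defined operator $\calM_2(x_p,z)=\calC z-Ex_p$. Its
off-diagonal part is skew-adjoint, so (P2) gives maximal monotonicity.

As in Corollary~\ref{cor:opt}, $g=\nabla J$ satisfies~\eqref{eq:local}. Let $R$,
$P$, $\kappa$ and $K$ be formed from $\calC$ and $g$ as in
Section~\ref{sec:phs}. Along a strong solution, put
\[
r=\|(x_p,z,\Lambda)\|,\qquad
q=\langle M_p(x_p),x_p\rangle+\langle g(z),z\rangle,\qquad
F=\langle z,R\Lambda\rangle.
\]
Then $r\dot r=-q$ and $2|F|\leq\kappa r^2$, and
\begin{align*}
\dot F&=\|\Lambda\|^2-\|Pz\|^2-\langle g(z),R\Lambda\rangle
+\langle z,REx_p\rangle\\
&\geq r^2-r\big(2\|z\|+\kappa\|g(z)\|+(1+\|RE\|)\|x_p\|\big).
\end{align*}
Both summands of $q$ are nonnegative and $s$ is increasing. Therefore
Lemma~\ref{lem:diss} gives $2\|z\|+\kappa\|g(z)\|\leq Ks(q)$, while coercivity
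gives $\|x_p\|\leq\sqrt{\mu/c_p}\,s(q)$. Hence \eqref{eq:scalar} holds with $K$
replaced by $K+(1+\|RE\|)\sqrt{\mu/c_p}$. Step~2 of the proof of
Proposition~\ref{prop:decay} now yields the estimate, which again passes to mild
solutions.
\end{proof}

\noindent This recovers \cite[Proposition~4.1]{GS} and adds a rate. We have made
two assumptions explicit that are tacit there. The proof in~\cite{GS} takes the
plant to be maximally monotone, which for an accretive map on all of $\R^n$
means continuous. Also, without $\nabla\Phi(0)=0$ the origin would not be a
steady state. As in~\cite{GS}, coercivity means that the uncontrolled plant is
already stable, and we do not remove this restriction.

\section{Conclusions}

\noindent For the block systems~\eqref{eq:block} with surjective $\calM_2$ and
damping that satisfies the local bounds~\eqref{eq:local}, the function
\[
\log\|h\|+\frac{\|h\|}{\rho}-2c\,\frac{\langle h_1,Rh_2\rangle}{\|h\|^2},
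\qquad h=x-\overline{x}\neq0,
\]
decreases along strong solutions with speed at least $c$. This one fact replaces
the linearization, the linear stability theory and the separate global argument
in~\cite{GS}, and it gives exponential convergence from every initial value. The
same computation covers the primal-dual gradient method under~\eqref{eq:cost}
and the closed loop under the assumptions of Proposition~\ref{prop:loop}.

\begin{thebibliography}{99}

\bibitem{Bre73}
H.~Br\'ezis.
\emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les
espaces de Hilbert}. North-Holland, Amsterdam, 1973.

\bibitem{EK18}
H.~Egger and T.~Kugler.
Damped wave systems on networks: exponential stability and uniform
approximations. arXiv:1605.03066, 2016.

\bibitem{EKL24}
H.~Egger, S.~Kurz, and R.~L\"oscher.
On the exponential stability of uniformly damped wave equations and their
structure-preserving discretization.
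\emph{Results Appl. Math.}, 24:100502, 2024.

\bibitem{GS}
H.~Gernandt and M.~Schaller.
Port-Hamiltonian structures in infinite-dimensional optimal control: Primal-dual
gradient method and control-by-interconnection. arXiv:2406.01087, 2024.
Statement and equation numbers refer to the arXiv version.

\bibitem{HZ88}
A.~Haraux and E.~Zuazua.
Decay estimates for some semilinear damped hyperbolic problems.
\emph{Arch. Rational Mech. Anal.}, 100:191--206, 1988.

\bibitem{IS26}
O.~V. Iftime and A.~J. van der Schaft.
Well-posedness and strong convergence of infinite-dimensional port-Hamiltonian
primal-dual gradient dynamics. arXiv:2610.16263, 2026.

\bibitem{LCS96}
W.~Liu, Y.~Chitour, and E.~Sontag.
On finite-gain stabilizability of linear systems subject to input saturation.
\emph{SIAM J. Control Optim.}, 34:1190--1219, 1996.

\bibitem{MCP20}
S.~Marx, Y.~Chitour, and C.~Prieur.
Stability analysis of dissipative systems subject to nonlinear damping via
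Lyapunov techniques. arXiv:1808.05370, 2018.

\bibitem{Nie23}
S.~K. Niederl\"ander.
On the Arrow--Hurwicz differential system for linearly constrained convex
minimization. arXiv:2301.00177, 2023.

\bibitem{QL19}
G.~Qu and N.~Li.
On the exponential stability of primal-dual gradient dynamics.
arXiv:1803.01825, 2018.

\bibitem{SPS15}
T.~Stegink, C.~De~Persis, and A.~van der Schaft.
Port-Hamiltonian formulation of the gradient method applied to smart grids.
\emph{IFAC-PapersOnLine}, 48(13):13--18, 2015.

\bibitem{TQL20}
Y.~Tang, G.~Qu, and N.~Li.
Semi-global exponential stability of augmented primal-dual gradient dynamics for
constrained convex optimization. arXiv:1903.09580, 2019.

\bibitem{vdS26}
A.~van der Schaft.
Suboptimal control by primal-dual gradient dynamics. arXiv:2606.18818, 2026.

\bibitem{Wau26}
M.~Waurick.
Exponential stability for Maxwell-type systems revisited.
arXiv:2603.11999, 2026.

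\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:ocp}}
\label{app:ocp}

\noindent\emph{Step 1.} The domain of $\calC$ is dense. If $(x_k,u_k)$ converges
in $X_1$ and $\calC(x_k,u_k)$ converges in $X_2$, then the derivatives of the
$x_k$ converge in $L^2$. Hence $x_k$ converges in $H^1$, where evaluation at $0$
is continuous. Thus $\calC$ is closed. For each $(f,x^0)\in X_2$ and each $u$,
the equation $\calC(x,u)=(f,x^0)$ has the unique solution
\[
x_u(\tau)=e^{A\tau}x^0+\int_0^\tau e^{A(\tau-\xi)}\big(Bu(\xi)+f(\xi)\big)
\,\mathrm{d}\xi,
\]
so $\calC$ is onto. The operator that governs~\eqref{eq:opt} is the sum of the
skew-adjoint operator $(z,\Lambda)\mapsto(-\calC^*\Lambda,\calC z)$ and the
gradient of the convex function $(z,\Lambda)\mapsto J(z)$. By~(P2) it is
m-accretive.

\smallskip

\noindent\emph{Step 2.} The map $u\mapsto x_u$ is affine and continuous.
Therefore $u\mapsto\Phi(x_u)+\frac{\alpha}{2}\|u\|^2$ is continuous, strictly
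convex and coercive, and it has a unique minimizer $\hat u$. Put
$\hat z=(x_{\hat u},\hat u)$. The feasible set is $\hat z+\ker\calC$, so
$\nabla J(\hat z)\perp\ker\calC$. Take $R$ and $P$ from~\eqref{eq:R} with
$\calM_2=\calC$, and set $\hat\Lambda=R^*\nabla J(\hat z)$. Then
\[
\langle\hat\Lambda,\calC z\rangle=\langle\nabla J(\hat z),Pz\rangle
=\langle\nabla J(\hat z),z\rangle\qquad\text{for all }z\in D(\calC).
\]
This means that $\hat\Lambda\in D(\calC^*)$ and
$\calC^*\hat\Lambda=\nabla J(\hat z)$. Since $\calC$ is onto, $\calC^*$ is
injective, and $\hat\Lambda$ is unique. \qed

\end{document}
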